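# Sharp regularity of the logarithmic value function under addictive habit formation in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which value functions occur in Yu's model of addictive habit formation in incomplete semimartingale markets. Utility is logarithmic, the habit intensity $\delta\ge0$ is constant, and the habit decays at a bounded random rate. The value function is then determined, up to a constant, by the marginal price of habit. Consider a function that decreases at least at a linear rate on a compact interval $[a,b]$ of wealth-to-habit ratios. We prove that it is the marginal price of habit in some arbitrage-free model if and only if it is continuous and lies strictly between $0$ and $\min\{a,\int_0^Te^{\delta t}dt\}$. Two bounded stocks suffice. Consequently the marginal utility of wealth, which is always continuous, need not be absolutely continuous and can violate any given modulus of continuity on every subinterval of $[a,b]$.

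## 1. Introduction

An agent with linear addictive habits evaluates a consumption rate $c$ by $\mathbb E[\int_0^TU(t,c_t-Z_t)\,dt]$, where the standard of living follows
$$dZ_t=(\delta c_t-\alpha_tZ_t)\,dt,\qquad Z_0=z,\tag{1.1}$$
and consumption may never fall below $Z$. Constantinides [5] used these preferences to explain the equity premium. For complete markets the problem was solved by Detemple and Zapatero [6] and by Schroder and Skiadas [17]. There the initial habit is a debt with a definite price, and the value function depends only on wealth net of this debt.

Yu [19] treated general incomplete semimartingale markets. He proved existence, uniqueness and conjugate duality for the value function $u(x,z)$ of initial wealth and initial habit. Transaction costs and random endowments were added in [20]. The optimal plan in [19] is described through the superdifferential of $u$. A feedback formula or a sensitivity analysis calls for more smoothness, so one would like to know how much the hypotheses of [19] can deliver.

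The closest results concern nontraded endowments. For utility from terminal wealth, Hugonnier, Kramkov and Schachermayer [8] showed that marginal prices need not be unique. Larsen, Soner and Žitković [12] found a logarithmic value function with a kink in wealth. For consumption, differentiability in wealth is stated by Karatzas and Žitković [9]. Siorpaes [18] studied which arbitrage-free prices are marginal prices. At higher order, Kramkov and Sîrbu [11] gave conditions for two derivatives in the problem without endowment, with counterexamples when the conditions fail. Anthropelos, Kardaras and Stefanakis [2] recently obtained a fourth-order expansion at zero liability for logarithmic utility and continuous prices. To our knowledge, the class of value functions that can occur for a fixed utility has not been described.

We study this question for logarithmic utility, constant $\delta$ and bounded $\alpha$. The value function is encoded by the marginal price of habit $\pi(x)=-u_z(x,1)/u_x(x,1)$. An envelope argument in the tradition of [3, 16] shows that $\pi$ exists, is continuous and satisfies two elementary bounds. Our main result is the converse. On a compact interval, every continuous function that satisfies these bounds and decreases at least at a linear rate is exactly the marginal price of habit in some model. Thus one continuous derivative is all that can be asserted about $u$ in general, even for logarithmic utility and bounded data.

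The difficulty is that consumption smooths. A kink created by the market at a positive date is rounded off by the consumption decisions that precede it. This suggests that a singular part of $u_{xx}$ must be regenerated in every neighborhood of time zero. Yet a semimartingale market can offer very little near time zero.

We use trading dates that accumulate at zero. Just before each date, a random signal gathers the curvature of the value function into a few thin intervals of wealth. While wealth runs through such an interval, the optimal bet on a coin toss keeps the payoff of one outcome almost constant. As a result, one finite family of $C^2$ continuation values can generate arbitrarily sharp concentrations of curvature. Improbable crashes impose the portfolio constraints that make these bets optimal.

Three ideas are borrowed. Rationalizing a prescribed solution by a concave program goes back to Boldrin and Montrucchio [4] and to Mitra and Sorger [14], and condition (b) of Definition 4.1 is a stochastic version of an inequality in [14]. Those authors are free to choose the objective, which is fixed here. Binding constraints created by improbable states appear in Kramkov and Schachermayer [10, Section 5]. The use of a strict inequality to absorb corrections that are small only in $C^1$ is modeled on Nash [15].

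Section 2 describes the model. Section 3 introduces the marginal price of habit and states the results. Section 4 contains the proofs.

## 2. Market model

### 2.1. The financial market

Fix a horizon $T>0$ and a constant $\delta\ge0$, and put $e_\delta(t)=\int_0^te^{\delta s}ds$. The filtration satisfies the usual conditions and $\mathcal F_0$ is trivial. The bond has price one, and the stock prices form a $d$-dimensional semimartingale $S$.

A predictable $S$-integrable process $H$ is admissible if $H\cdot S$ is bounded below. We write $\mathcal M$ for the set of probabilities $\mathbb Q\sim\mathbb P$ under which all such integrals are local martingales.

### 2.2. Consumption and habit formation

Let $\alpha\ge0$ be optional. A plan $c$ is $(x,z)$-financeable if $c\ge Z$ and $W=x+H\cdot S-\int_0^\cdot c_t\,dt\ge0$ for some admissible $H$. We describe plans by their excess consumption $\tilde c=c-Z$. Put
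$$w_t=e^{\int_0^t(\delta-\alpha_s)ds},\qquad \mathcal E=\int_0^Tw_t\,dt,\qquad \kappa_t=1+\delta\int_t^T\frac{w_s}{w_t}\,ds.$$
Solving (1.1) gives
$$\int_0^Tc_t\,dt=C(\tilde c,z):=z\mathcal E+\int_0^T\kappa_t\tilde c_t\,dt.\tag{2.1}$$
By [19, Proposition 2.1], the financeable plans correspond to the set
$$\mathcal A(x,z)=\{\tilde c\ge0\text{ optional}:\ \mathbb E^{\mathbb Q}[C(\tilde c,z)]\le x\text{ for all }\mathbb Q\in\mathcal M\}.\tag{2.2}$$
Let $\underline p$ and $\bar p$ be the infimum and the supremum of $\mathbb E^{\mathbb Q}[\mathcal E]$ over $\mathcal M$.

### 2.3. The utility maximization problem

With $\log=-\infty$ on $(-\infty,0]$, the value function is
$$u(x,z)=\sup_{\tilde c\in\mathcal A(x,z)}\mathbb E\Big[\int_0^T\log\tilde c_t\,dt\Big].$$

**Assumption 2.1.** $\mathcal M\neq\varnothing$, $\alpha$ is bounded, $\underline p<\bar p$, and $u(1,0)<\infty$.

A *model* is a filtered probability space with processes $S$ and $\alpha$ that satisfy Assumption 2.1. Every model meets the hypotheses of [19, Theorems 4.1 and 4.2]. By those theorems, $u$ is finite on
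$$\mathcal H_+=\{(x,z):z>0,\ x>\bar pz\},$$
and the supremum is attained there by a strictly positive process $c^*=\tilde c^*(x,z)$. By (2.2), $u$ is concave and
$$u(\lambda x,\lambda z)=u(x,z)+T\log\lambda,\qquad\lambda>0.\tag{2.3}$$

## 3. The marginal price of habit and main results

We first record the restrictions that hold in all models.

**Proposition 3.1.** *In every model the following hold.*

(i) *$u$ is continuously differentiable on $\mathcal H_+$, and $u_x>0$. The function $\pi(x)=-u_z(x,1)/u_x(x,1)$ satisfies*
$$u_x(x,1)=\frac T{x-\pi(x)},\qquad x>\bar p.\tag{3.1}$$

(ii) *$0<\pi\le\bar p$ and $\pi<e_\delta(T)$.*

(iii) *$\pi$ is nonincreasing. It is constant on every interval on which $\pi'=0$ almost everywhere.*

We call $\pi$ the *marginal price of habit*. It is the analogue of the utility-based price of Hugonnier and Kramkov [7]. By (2.3) and (3.1), it determines $u$ up to an additive constant.

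**Theorem 3.1.** *Let $T>0$, $\delta\ge0$ and $0<a<b$. Let $p:[a,b]\to\mathbb R$ satisfy, for some $\varepsilon_0>0$,*
$$p(x)-p(x')\ge\varepsilon_0(x'-x),\qquad a\le x<x'\le b.\tag{3.2}$$
*The following are equivalent.*

(i) *$p$ is continuous and $0<p<\min\{a,e_\delta(T)\}$ on $[a,b]$.*

(ii) *There is a model with $\bar p<a$ and $\pi=p$ on $[a,b]$.*

(iii) *There is a model as in* (ii) *with $d=2$, in which $S$ takes values in $[1,3]^2$, has finite variation and moves only at deterministic dates $t_n\downarrow0$, and $\alpha$ is constant apart from a single jump.*

**Theorem 3.2.** *Let $T>0$, $\delta\ge0$ and $0<a<b$.*

(i) *For every finite atomless measure $\nu$ on $[a,b]$ there are a model as in Theorem* 3.1(iii)*, a smooth function $y_1$ and a constant $\lambda>0$ such that*
$$u_x(x,1)=y_1(x)-\lambda\,\nu([a,x]),\qquad x\in[a,b].$$
*In particular, $u_x(\cdot,1)$ need not be absolutely continuous.*

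(ii) *For every $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$ there is such a model in which $|u_x(x,1)-u_x(x',1)|/\omega(|x-x'|)$ is unbounded on every subinterval of $[a,b]$.*

**Remark 1.** Condition (3.2) cannot be replaced by strict monotonicity, because Proposition 3.1(iii) excludes strictly decreasing singular functions. We do not claim that $\pi$ satisfies (3.2) in every model. The construction uses jumps and two stocks, and says nothing about continuous prices or a single stock.

**Remark 2.** For $\delta=0$ the problem is one of time-separable consumption with the bounded nontraded liability $z\mathcal E$, of the kind studied by Mostovyi [13]. Both theorems therefore also limit the regularity available in that theory.

## 4. Proofs of main results

### 4.1. The proof of Proposition 3.1

Fix $(x,z)\in\mathcal H_+$ and a supergradient $(y,-r)$ of $u$ at this point. By (2.3), $xy-zr=T$.

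Suppose that $\gamma$ is optional, that $\gamma/c^*$ is bounded below, and that $c^*+\varepsilon\gamma\in\mathcal A(x+\varepsilon x',z+\varepsilon z')$ for all small $\varepsilon>0$. The supergradient inequality and monotone convergence then give
$$\mathbb E\Big[\int_0^T\frac{\gamma_t}{c_t^*}\,dt\Big]\le x'y-z'r.\tag{4.1}$$

(i) Put $\Gamma_h=h^{-1}\mathbb E[\int_0^hdt/c_t^*]$. We claim that
$$y+\delta r=\lim_{h\downarrow0}\Gamma_h.\tag{4.2}$$
The process $\kappa$ is bounded, its paths have a common Lipschitz constant $L$, and $\kappa_0=1+\delta\mathcal E$. Hence (4.1) applies to $\gamma=h^{-1}\mathbf 1_{[0,h]}$ and $(x',z')=(1+Lh,-\delta)$. This gives $\limsup\Gamma_h\le y+\delta r$.

For the opposite inequality, take nonnegative self-financing wealth processes $X$ and $B$ with
$$X_0=x,\quad X_T\ge C(c^*,z),\qquad B_0=\bar p,\quad B_T\ge\mathcal E.$$
They are supermartingales under each $\mathbb Q\in\mathcal M$. Put $\Delta=x-z\bar p$ and $K=\|\kappa_0\|_\infty/\Delta$, and fix $\sigma\in(0,1)$.

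Let $\beta=h^{-1}\mathbf 1_{[0,h]}\mathbf 1_{\{c^*\ge\eta(h)\}}$, where $\eta(h)>0$ is so small that $\int\beta\,dt\to1$ in probability as $h\downarrow0$. By right-continuity, the event
$$A_h=\Big\{X_h-zB_h\le(1+\sigma)\Delta,\ \ \|\kappa_0\|_\infty\Big(1-\int\beta\,dt\Big)+Lh\le K\sigma^2\Delta\Big\}\in\mathcal F_h$$
has probability tending to one. Take
$$\gamma=-Kc^*-\beta+K(1-\sigma)\mathbf 1_{A_h}\mathbf 1_{(h,T]}c^*.$$
Then $C(c^*+\varepsilon\gamma,z+\varepsilon\delta)=(1-K\varepsilon)C(c^*,z)+\varepsilon(\Xi-1)$, where
$$\Xi=\kappa_0-\int_0^h\beta_t\kappa_t\,dt+Kz\mathcal E+K(1-\sigma)\mathbf 1_{A_h}\int_h^T\kappa_tc_t^*\,dt.$$
Off $A_h$ we have $\Xi\le K(\Delta+zB_T)$. On $A_h$ we have $\Xi\le K(\sigma^2\Delta+\sigma zB_T+(1-\sigma)X_T)$. In both cases $\mathbb E^{\mathbb Q}[\Xi\mid\mathcal F_h]\le K(\Delta+zB_h)$, so $\mathbb E^{\mathbb Q}[\Xi]\le Kx$.

Thus (4.1) applies with $(x',z')=(-1,\delta)$, and yields
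$$y+\delta r\le\Gamma_h+KT-K(1-\sigma)(T-h)\mathbb P[A_h].$$
Letting $h\downarrow0$ and then $\sigma\downarrow0$ proves (4.2).

Since $z+\delta x>0$, equation (4.2) and $xy-zr=T$ determine $(y,r)$. A concave function with a unique supergradient at each point is continuously differentiable. Taking $\gamma=1$, $z'=0$ and $x'$ large in (4.1) gives $y>0$. Now (3.1) follows from $xy-zr=T$.

(ii) Take $\gamma=0$, with $(x',z')=(\bar p,1)$ and then $(-\underline p,-1)$. This gives $\underline p\le\pi\le\bar p$, and $\underline p>0$ because $\alpha$ is bounded.

The plan $c_t=e^{\delta t}$ with initial habit $1$ costs $e_\delta(T)$. Its excess consumption is $\gamma_t=\int_0^t\alpha_sZ_s\,ds\ge0$, which does not vanish identically since $\underline p<\bar p$. So (4.1) gives $e_\delta(T)y-r>0$.

(iii) For $j=1,2$, let $c^j$ be optimal at $(x_j,1)$, and put $\pi_j=\pi(x_j)$ and $\Lambda(x_j)=\log c^j-u(x_j,1)/T$. The difference $D=\Lambda(x_2)-\Lambda(x_1)$ has mean zero under the probability $\mu=T^{-1}dt\otimes\mathbb P$.

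By (4.1), $\int(c^2/c^1)\,d\mu\le(x_2-\pi_1)/(x_1-\pi_1)$, and likewise with the indices exchanged. Both $\int e^Dd\mu$ and $\int e^{-D}d\mu$ are at least one, so their product is at least their sum minus one. Therefore
$$\|D\|^2_{L^2(\mu)}\le\int e^Dd\mu\int e^{-D}d\mu-1\le\frac{(x_2-x_1)(\pi_1-\pi_2)}{(x_1-\pi_1)(x_2-\pi_2)}.\tag{4.3}$$
Hence $\pi$ is nonincreasing.

Suppose that $\pi'=0$ almost everywhere on a compact interval. Let $q_n$ be the step function of difference quotients of $-\pi$ on its $n$th dyadic partition. Then $q_n\to0$ almost everywhere and $(q_n)$ is bounded in $L^1$, so $\int\sqrt{q_n}\,dx\to0$. By (4.3) and the triangle inequality, $\Lambda$ is constant on the interval.

By (4.2), the function $e^{u(x,1)/T}(1+\delta\pi(x))/(x-\pi(x))$ is then constant too. Taking its logarithmic Stieltjes differential and using (3.1), we get
$$\Big(\frac\delta{1+\delta\pi}+\frac1{x-\pi}\Big)d\pi=0.$$
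So $\pi$ is constant on the interval. ∎

### 4.2. The proof of Theorem 3.1

Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 3.1. The remaining implication needs three lemmas.

Inequalities for second derivatives are meant in the sense of measures, and functions are identified with Lebesgue densities. On a compact interval $I$ we use the $C^1$ norm $\|f\|_1=|f(\min I)|+\max_I|f'|$. Put
$$D_f(x,s)=f(s)+\nabla f(s)\cdot(x-s)-f(x).$$
In one dimension, with $[s,x]$ denoting the segment between $s$ and $x$ in either order,
$$D_f(x,s)=\int_{[s,x]}|x-t|\,(-f'')(dt),\qquad D_{f\circ B}(x,s)=D_f(B(x),B(s))+f'(B(s))D_B(x,s).\tag{4.4}$$
Taylor's formula with integral remainder gives the following fact.

**(F)** Let $\Phi$ be $C^2$ on a compact box and let $\gamma$ be a $C^1$ curve in the box, defined on a compact interval. Then $D_\Phi(\gamma(x),\gamma(s))/(x-s)^2$ depends continuously, in the supremum norm over $x\ne s$, on $(\Phi,\gamma)\in C^2\times C^1$.

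The first lemma is the core of the construction. Its point is that the functions $f_{i\pm}$ do not depend on $g$, although no upper bound is imposed on $-g''$.

**Lemma 4.1.** *Let $I'\subset\operatorname{int}I$ be compact intervals, let $m$ be positive, bounded and Lipschitz on $\mathbb R$, and let $\varepsilon,\rho>0$. Let $G\in C^1(I)$ satisfy $G'>0$ and $-G''\ge m+\varepsilon$. Then there are an integer $J$, a number $\rho'>0$ and functions $f_{i\pm}\in C^2(I)$, $0\le i<J$, with*
$$-f_{i\pm}''\ge m,\qquad\|f_{i\pm}-G\|_1<\rho,$$
*that have the following property. For each $g\in C^2(I)$ with $-g''\ge m+\varepsilon$ and $\|g-G\|_1<\rho'$, there are $g_i\in C^2(I)$ and $C^1$ maps $X_{i\pm}:I'\to\operatorname{int}I$ such that*
$$g=\frac1J\sum_ig_i,\qquad\|g_i-G\|_1<\rho,$$
*and, for $x,s\in I'$,*
$$|X_{i\pm}(x)-x|<\rho,\qquad g_i(x)=\tfrac12\sum_\pm f_{i\pm}(X_{i\pm}(x)),\tag{4.5}$$
$$\tfrac12\sum_\pm D_{f_{i\pm}}(X_{i\pm}(x),X_{i\pm}(s))\le D_{g_i}(x,s)+\rho(x-s)^2.\tag{4.6}$$

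*Proof.* We may assume $\rho\le\min G'/10$. Let $x_0=\min I$. Let $\varphi\in C^2(\mathbb R)$ satisfy $\varphi''=-m$ and have the same value and slope as $G$ at $x_0$. Write $\nu_g=-g''-m$, $\nu=\nu_G$ and $M=\nu(I)$.

Fix an integer $k\ge\max\{3,16M/\rho\}$ and put $\Lambda=64\|m\|_\infty^2/\rho$. Below, $J$ is large, and $O(\cdot)$ and $o(1)$ refer to $J\to\infty$, uniformly in $i$ and in the space variables.

*Step 1. Splitting the curvature.* The measure $\nu$ has no atoms and $\nu\ge\varepsilon$. So $N(x)=k\,\nu([x_0,x])/M$ is a homeomorphism of $I$ onto $[0,k]$, and its inverse has Lipschitz constant at most $M/(\varepsilon k)$. Put $\ell=M/(\varepsilon kJ)$ and
$$E_{i+}=N^{-1}(i/J+2\mathbb Z),\qquad E_{i-}=N^{-1}(i/J+1+2\mathbb Z),\qquad E_i=E_{i+}\cup E_{i-}.$$
The set $E_i$ has at most $k+1$ points. By uniform continuity of $N$, they are separated by a distance $d_0>0$ independent of $i$ and $J$. Define
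$$\chi_{i\pm}(x)=J\big(1-J\operatorname{dist}(N(x),N(E_{i\pm}))\big)^+,\qquad\chi_i=\chi_{i+}+\chi_{i-}.$$
Then $J^{-1}\sum_i\chi_i=1$, and $\chi_{i\pm}$ vanishes at distance $\ge\ell$ from $E_{i\pm}$.

Let $U_i$ be the set of points of $I$ within $3\ell$ of $E_i$. Choose a continuous $\zeta_i:I\to[0,1]$ that equals one on $U_i$ and vanishes at distance $\ge4\ell$ from $E_i$. The average $\bar\zeta(x)=J^{-1}\sum_i\zeta_i(x)$ is at most $1/J$ plus the oscillation of $N$ on $I\cap[x-4\ell,x+4\ell]$. Thus $\|\bar\zeta\|_\infty=o(1)$, and we may assume $\Lambda\bar\zeta\le\varepsilon$.

For $g\in C^1(I)$ with $\nu_g\ge\varepsilon$, let $g_i$ have the same value and slope as $g$ at $x_0$ and satisfy
$$-g_i''=m+\Lambda\zeta_i+\chi_i\,(\nu_g-\Lambda\bar\zeta).\tag{4.7}$$
The last term is nonnegative, the $g_i$ average to $g$, and they are $C^2$ if $g$ is. For $g=G$ we write $G_i$. Since $\chi_i$ is continuous and of bounded variation, integration by parts shows that, for fixed $J$, $g_i\to G_i$ in $C^1$ as $g\to G$ in $C^1$.

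*Step 2. The functions $f_{i\pm}$.* Fix $i$ and put $P_\pm(x)=2\int_{x_0}^x\chi_{i\pm}\,d(\nu-\Lambda\bar\zeta)$. As a function of $N$, $\chi_{i\pm}$ has period two and integral one over a period. Also $\Lambda\bar\zeta\le o(1)\nu$. Hence $|P_\pm(x)-\nu([x_0,x])|\le2M/k+o(1)$, and
$$|\varphi'-P_\pm-G'|\le\rho/8+o(1),\qquad G_i'=\varphi'-\tfrac12(P_++P_-)+O(\ell).\tag{4.8}$$

Choose nondecreasing $C^1$ functions $\tilde P_\pm$ with $|\tilde P_\pm-P_\pm|\le\ell^2$ whose derivatives vanish at distance $>\ell$ from $E_{i\pm}$. Then choose $\sigma\in(0,1/6)$ with $\sigma\|\tilde P_\pm'\|_\infty\le\ell$.

Let $\vartheta_\pm:I\to[\sigma,1]$ be continuous, equal to $\sigma$ within $2\ell$ of $E_{i\pm}$, and equal to one at distance $\ge3\ell$ from $E_{i\pm}$. At each point at least one of $\vartheta_\pm$ equals one. Consider the system
$$\xi_\pm'=\frac{2\vartheta_\pm G_i'}{\vartheta_+Y_++\vartheta_-Y_-},\qquad Y_\pm=\varphi'(\xi_\pm)-\tilde P_\pm,\qquad\xi_\pm(x_0)=x_0.\tag{4.9}$$

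Let $\Delta(x)=\max_\pm|\xi_\pm(x)-x|$. While $\|m\|_\infty\Delta\le\rho/4$, (4.8) shows that $Y_\pm$ and $G_i'$ are within $\rho/2$ of $G'$, and that
$$2G_i'=(Y_++Y_-)\big(1+O(\ell+\Delta)\big).$$
It follows that $0<\xi'_\pm\le3\vartheta_\pm$ and $|\xi_\pm'-1|\le2\cdot\mathbf 1_{U_i}+O(\ell+\Delta)$. The set $U_i$ has length $O(\ell)$. So Gronwall's inequality gives a $C^1$ solution on all of $I$, with
$$\Delta=O(\ell),\qquad0<\xi_\pm'\le3\vartheta_\pm,\qquad\xi_\pm'\le1+O(\ell)\ \text{ wherever }\vartheta_\mp=1.\tag{4.10}$$

Define $f_{i\pm}$ on $\xi_\pm(I)$ by
$$f_{i\pm}(x_0)=G(x_0),\qquad f_{i\pm}'=\varphi'-\tilde P_\pm\circ\xi_\pm^{-1}.$$
If $\xi_\pm(I)$ does not cover $I$, extend $\tilde P_\pm\circ\xi_\pm^{-1}$ to the right as a nondecreasing $C^1$ function that grows by at most $\ell$. Then $f_{i\pm}$ is $C^2$ and $-f_{i\pm}''\ge m$.

By (4.8) and (4.10), both $\|f_{i\pm}-G\|_1$ and $\|G_i-G\|_1$ are at most $\rho/8+o(1)$. Since $f'_{i\pm}(\xi_\pm)=Y_\pm$, integrating (4.9) gives
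$$G_i=\tfrac12\sum_\pm f_{i\pm}\circ\xi_\pm.\tag{4.11}$$

*Step 3. The curvature estimate.* A change of variables gives
$$D_{f_{i\pm}}(\xi_\pm(x),\xi_\pm(s))=D_\varphi(\xi_\pm(x),\xi_\pm(s))+\int_{[s,x]}|\xi_\pm(x)-\xi_\pm(t)|\,d\tilde P_\pm(t).\tag{4.12}$$
Put $D_0(x,s)=\int_{[s,x]}|x-t|(m+\Lambda\zeta_i)(t)\,dt$. By (4.7), $D_{g_i}\ge D_0$ for every $g$ as in Step 1, and
$$D_{G_i}(x,s)=D_0(x,s)+\tfrac12\sum_\pm\int_{[s,x]}|x-t|\,dP_\pm(t).$$

We start with the first term of (4.12). Let $\omega$ be the length of $U_i\cap[s,x]$. By (4.10),
$$|\xi_\pm(x)-\xi_\pm(s)|\le(1+O(\ell))|x-s|+2\omega.$$
The function $D_\varphi(x,s)/(x-s)^2$ is Lipschitz, with values in $[0,\|m\|_\infty/2]$. So the first term is at most
$$D_\varphi(x,s)+4\|m\|_\infty\omega|x-s|+O(\ell)(x-s)^2.$$
The choice of $\Lambda$ gives $4\|m\|_\infty\omega|x-s|\le\Lambda\omega^2/2+\rho(x-s)^2/8$. Moreover, $\int_{[s,x]}|x-t|\zeta_i\,dt\ge\omega^2/2$. Therefore
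$$D_\varphi(\xi_\pm(x),\xi_\pm(s))\le D_0(x,s)+(\rho/8+O(\ell))(x-s)^2.\tag{4.13}$$

For the second term, let $t$ lie in the support of $d\tilde P_\pm$. If $|x-t|\le\ell$, then $|\xi_\pm(x)-\xi_\pm(t)|\le3\sigma|x-t|$. By the choice of $\sigma$, the integral in (4.12) is therefore at most $2\ell(x-s)^2$ when $|x-s|\le\ell$.

For the same $t$ and every $x$ we have
$$|\xi_\pm(x)-\xi_\pm(t)|\le|x-t|+O(\ell)(x-t)^2.\tag{4.14}$$
This is clear if $|x-t|\le\ell$, and it follows from $\Delta=O(\ell)$ if $|x-t|\ge d_0/2$. In the remaining range $\vartheta_\mp=1$ on $[t,x]$. So for a constant $C$ the left side is at most
$$\tfrac\ell2+(1+C\ell)(|x-t|-\ell)\le|x-t|+\ell\big(C|x-t|-\tfrac12\big)\le|x-t|+\tfrac12C^2\ell(x-t)^2.$$

Replacing $\tilde P_\pm$ by $P_\pm$ changes $\int_{[s,x]}|x-t|\,d\tilde P_\pm$ by at most $2\ell^2|x-s|$. Thus, for $|x-s|\ge\ell$, (4.14) bounds the integral in (4.12) by $\int_{[s,x]}|x-t|\,dP_\pm+O(\ell)(x-s)^2$.

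We now fix $J$ large. Together with (4.13), these bounds give
$$\tfrac12\sum_\pm D_{f_{i\pm}}(\xi_\pm(x),\xi_\pm(s))\le\frac\rho4(x-s)^2+\begin{cases}D_0(x,s),&|x-s|\le\ell,\\ D_{G_i}(x,s),&|x-s|\ge\ell.\end{cases}\tag{4.15}$$

*Step 4. Passing from $G$ to $g$.* Recall that $D_0\le D_{g_i}$ and that $g_i\to G_i$ in $C^1$ as $g\to G$. So for small $\rho'$ the right side of (4.15) is at most $D_{g_i}(x,s)+\rho(x-s)^2/2$.

Put $X_{i\pm}=\xi_\pm\circ G_i^{-1}\circ g_i$ on $I'$. These maps converge to $\xi_\pm$ in $C^1(I')$ as $g\to G$. For small $\rho'$, (4.5) follows from (4.10) and (4.11), and (4.6) follows from (F). ∎

The next lemma turns such a representation into a trading opportunity. Fix constants $0<p_1<p_2$.

A *$\theta$-value* is a concave function $V:\mathbb R\times(0,\infty)\to[-\infty,\infty)$ with $V(\lambda x,\lambda z)=V(x,z)+\theta\log\lambda$. It *represents* $g$ on $K$ if $V(\cdot,1)=g$ on $K$.

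For $0<\beta<e_\delta(\theta)$, define $\alpha(\theta,\beta)>0$ by $\int_0^\theta e^{(\delta-\alpha(\theta,\beta))t}dt=\beta$. Suppose that from time $T-\theta$ on, prices are constant and $\alpha=\alpha(\theta,\beta)$. By (2.1) and Jensen's inequality, the value of the state $(x,z)$ at that time is
$$\theta\log(x-\beta z)+\Upsilon(\theta,\beta),\tag{4.16}$$
where $\Upsilon(\theta,\beta)=-\theta\log\theta-\int_{T-\theta}^T\log\kappa_t\,dt$ is continuous.

**Definition 4.1.** Let $0<\eta\le1$. Let $g,f_+,f_-$ be $C^2$ functions on compact intervals $K,K_+,K_-$. The triple is *$\eta$-regular* if there are $C^1$ maps $X_\pm:K\to\operatorname{int}K_\pm$ and a constant $c>0$ such that, with $Y_\pm=f_\pm'\circ X_\pm$, the following hold on $K$:

(a) $g=\frac12\sum_\pm f_\pm\circ X_\pm$;

(b) $\frac12\sum_\pm D_{f_\pm}(X_\pm(x),X_\pm(s))\le D_g(x,s)-c(x-s)^2$;

(c) $g'>\frac12(Y_++Y_-)$, $\ Y_\pm>(1-\eta)g'$, and
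$$p_1<\frac{xg'-\frac12\sum_\pm X_\pm Y_\pm}{g'-\frac12\sum_\pm Y_\pm}<p_2.$$

Note that (c) forces $g'>0$ and $Y_\pm>0$.

**Lemma 4.2.** *Let $(g,f_+,f_-)$ be $\eta$-regular.*

(i) *Every triple sufficiently close to it in $C^2$ is $\eta$-regular.*

(ii) *Let $e_\delta(\theta)>p_2$, and let $\theta$-values $V_\pm$ represent $f_\pm$ on $K_\pm$. For every small $q>0$ there is a bounded random vector $(A_+,A_-,\beta)$, with $A_\pm>0$ and $p_1/2<\beta<p_2$, such that*
$$V(x,z)=\sup_{H\in\mathbb R^2}\Big\{\frac{1-q}2\sum_\pm V_\pm(x+H_\pm,z)+q\,\mathbb E\Big[\theta\log\Big(x-\sum_\pm A_\pm H_\pm-\beta z\Big)+\Upsilon(\theta,\beta)\Big]\Big\}$$
*is a $\theta$-value that represents $g$ on $K$. The supremum is attained when $x/z\in K$. Moreover, $\hat q=(1+\mathbb EA_++\mathbb EA_-)^{-1}$ satisfies*
$$\hat q\ge q,\qquad\hat q\,\mathbb EA_\pm\ge(1-\eta)/2.\tag{4.17}$$

*Proof.* Write points of the box $\mathcal B=K\times K_+\times K_-$ as $v=(v_0,v_+,v_-)$, and put $\Phi_0(v)=\frac12\sum_\pm f_\pm(v_\pm)$.

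Let $\Phi$ be close to $\Phi_0$ in $C^2(\mathcal B)$. Since $Y_\pm>0$, the implicit function theorem gives a unique small $t(x)$ such that
$$\gamma(x)=(x,X_+(x)+t(x),X_-(x)+t(x))\quad\text{satisfies}\quad\Phi(\gamma(x))=g(x).$$
The same holds if $g$ is perturbed, and $\gamma\in C^1$ depends continuously on $(\Phi,g)$. For $s\in K$ define the affine function
$$l_s(v)=g'(s)(v_0-s)-\nabla\Phi(\gamma(s))\cdot(v-\gamma(s)).$$
By (b) and (F), for small perturbations,
$$l_s(\gamma(x))=D_g(x,s)-D_\Phi(\gamma(x),\gamma(s))\ge c(x-s)^2/2.\tag{4.18}$$

Write
$$l_s(x,x+H_+,x+H_-)=L(s)\Big(x-\sum_\pm A_\pm(s)H_\pm-\beta_0(s)\Big).$$
For $\Phi=\Phi_0$ we have $L=g'-\frac12\sum_\pm Y_\pm$ and $A_\pm=Y_\pm/(2L)$, and $\beta_0$ is the quotient in (c). So (c) amounts to
$$L>0,\qquad A_\pm>\frac{1-\eta}2(1+A_++A_-),\qquad A_\pm>0,\qquad p_1<\beta_0<p_2.\tag{4.19}$$
These inequalities persist under small perturbations, which proves (i).

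For (ii), keep $g$ fixed. Let $\Phi$ range over a small closed ball about $\Phi_0$ in $C^2(\mathcal B)$, on which (4.18) and (4.19) hold and $L$ is bounded away from zero.

Let $s$ be uniform on $K$. Let $\zeta$ be independent of $s$, with density proportional to $t^3$ on $(0,p_1/2)$. Put $A_\pm=A_\pm(s)$ and $\beta=\beta_0(s)-\zeta$. The function $\psi(y)=\mathbb E\log(y+\zeta)$ is $C^3$ on $[0,\infty)$, and we extend it to a $C^3$ function on $\mathbb R$. Define
$$\mathcal T\Phi(v)=(1-q)\Phi_0(v)+q\,\mathbb E\big[\theta\psi(l_s(v)/L(s))+\Upsilon(\theta,\beta)\big].$$
This map is continuous, and the expectation stays in a bounded subset of $C^3(\mathcal B)$. For small $q$, $\mathcal T$ therefore maps the ball into a compact subset of itself. Schauder's theorem gives a fixed point $\Phi$. We use the corresponding $(A_+,A_-,\beta)$. Then (4.17) follows from (4.19) and from the bound on $A_\pm$, which is uniform over the ball.

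At $z=1$, regard the expression in braces as a function of $v=(x,x+H_+,x+H_-)$. It is concave. It equals $-\infty$ outside the convex set
$$\mathcal C=\{v:l_s(v)\ge0\text{ for all }s\in K\},$$
because $l_s$ is continuous in $s$ and $\zeta$ takes arbitrarily small values. On $\mathcal C\cap\mathcal B$ it equals $\mathcal T\Phi=\Phi$.

Let $x\in K$. By (4.18), $\gamma(x)\in\mathcal C$, and the value there is $g(x)$. If $v\in\mathcal C$ and $v_0=x$, the segment from $\gamma(x)$ to $v$ starts inside $\mathcal B$. The initial derivative along it is
$$\nabla\Phi(\gamma(x))\cdot(v-\gamma(x))=-l_x(v)\le0.$$
So $\gamma(x)$ is optimal and $V(x,1)=g(x)$.

Concavity and homogeneity of $V$ are inherited from the expression in braces. A concave function that is finite on an open set never equals $+\infty$. ∎

Next consider a period of length $h$ in which $\alpha=0$, prices are constant and no information arrives. Spending a total amount $k$ moves the state from $(x,z)$ to $(x-k,z+\delta k)$. By (2.1), $k=ze_\delta(h)+\int_0^he^{\delta(h-t)}\tilde c_t\,dt$. A continuation value $V$ therefore leads to the initial value
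$$\hat V(x,z)=\sup_{k>ze_\delta(h)}\Big\{h\log\frac{k-ze_\delta(h)}h-\frac{\delta h^2}2+V(x-k,z+\delta k)\Big\}.\tag{4.20}$$

**Lemma 4.3.** *Let $K''\subset\operatorname{int}K'$ and $K'\subset\operatorname{int}K$ be compact intervals in $(0,\infty)$. Let $g\in C^2(K)$ satisfy $xg'(x)>T$. For all small $h>0$ and all $\theta\in[T/2,T]$ there is $g^{h,\theta}\in C^2(K')$ with the following properties.*

(i) *$g^{h,\theta}\to g$ in $C^2(K')$ as $h\downarrow0$, uniformly in $\theta$.*

(ii) *If a $(\theta-h)$-value $V$ represents $g^{h,\theta}$ on $K'$, then $\hat V$ is a $\theta$-value that represents $g$ on $K''$. For $x/z\in K''$ the supremum is attained, and the resulting wealth-to-habit ratio lies in $K'$.*

*Proof.* Put $\Gamma=(1+\delta x)g'-\delta\theta$, so that $\Gamma\ge g'>0$. Define
$$k(x)=e_\delta(h)+\frac{he^{\delta h}}{\Gamma(x)},\qquad\Theta(x)=\frac{x-k(x)}{1+\delta k(x)}.$$
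As $h\downarrow0$, $k\to0$ and $\Theta\to\mathrm{id}$ in $C^1(K)$, uniformly in $\theta$. Define $g^{h,\theta}$ by
$$g^{h,\theta}\circ\Theta=g-h\log\frac{k-e_\delta(h)}h+\frac{\delta h^2}2-(\theta-h)\log(1+\delta k).\tag{4.21}$$
Since $1+\delta e_\delta(h)=e^{\delta h}$, we have
$$\frac{h(1+\delta k)}{k-e_\delta(h)}+\delta(\theta-h)=(1+\delta x)g'.\tag{4.22}$$
Differentiating (4.21) and using (4.22) gives $(g^{h,\theta})'\circ\Theta=(1+\delta k)g'$. This proves (i).

With this formula, (4.22) is the first-order condition in (4.20) at $z=1$ and $k=k(x)$. The problem is concave and $\Theta(K'')\subset\operatorname{int}K'$. So $k(x)$ is optimal, and (4.21) gives (ii). ∎

*Proof of Theorem 3.1.* Assume (i).

*Step 1. The targets.* Choose $r>0$ and $0<p_1<p_0<p_2<\min\{a-3r,e_\delta(T)\}$ so that $p$ extends continuously to $I=[a-3r,b+3r]$, still satisfies (3.2), and has values in $(p_1,p_2)$.

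Let $G$ be a primitive of $T/(x-p(x))$. By (3.2), $-G''\ge(1+\varepsilon_0)(G')^2/T$. So there is a bounded Lipschitz function $m$ on $\mathbb R$ with $\inf m>0$ and
$$(G')^2/T<m\le-G''\quad\text{on }I.$$

We use the logistic flow
$$B_\lambda(x)=p_0+\frac{e^\lambda y}{1+\mu(e^\lambda-1)y},\qquad y=x-p_0,$$
which satisfies $B_\lambda\circ B_{\lambda'}=B_{\lambda+\lambda'}$. Fix $\mu>0$ so small that, on a neighborhood of $I$ and for $0<\lambda\le1$,
$$1<B_\lambda'<e^\lambda,\qquad B_\lambda''<0,\qquad\frac{xB_\lambda'-B_\lambda}{B_\lambda'-1}=p_0-\frac{\mu e^\lambda y^2}{1-2\mu y-\mu^2(e^\lambda-1)y^2}\in(p_1,p_2).\tag{4.23}$$

By the chain rule there is a constant $C>0$ with the following property. If $g$ is $C^1$ on a subinterval of that neighborhood, $0<g'\le\max G'+1$, $c\in[0,1]$ and $|\lambda|$ is small, then
$$-g''\ge m-c\quad\Longrightarrow\quad-(g\circ B_\lambda)''\ge m-c-C|\lambda|.\tag{4.24}$$

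For $n\ge1$ and $s\ge0$ put
$$\lambda_n=2^{-n}\lambda_0,\qquad I_n=B_{\lambda_n}(I),\qquad G_n=G\circ B_{-\lambda_n},$$
$$m_n=m-2C\lambda_n,\qquad\varepsilon_n=C\lambda_{n+1},\qquad K_s=[a-r-2^{-s}r,\ b+r+2^{-s}r].$$
Choose $\lambda_0\in(0,1)$ so small that (4.24) applies throughout and, for all $n\ge1$:

- $m_n>0$, $K_0\subset\operatorname{int}I_n$ and $B_{\lambda_{n+1}}(K_{n+1/2})\subset\operatorname{int}K_n$;
- $G_n'<\max G'+1$ and $p_1<x-T/G_n'(x)<p_2$ on $I_n$;
- $(G_1')^2/T<m_1$ on $I_1$.

Note that $G_{n+1}=G_n\circ B_{\lambda_{n+1}}$. By (4.24), $-G_n''\ge m_n+\varepsilon_n$.

*Step 2. Regular triples.* For $n=1,2,\dots$ in turn, apply Lemma 4.1 to $G_n$, $m_n$, $\varepsilon_n$ and $K_0\subset\operatorname{int}I_n$, with a small $\rho_n\le2^{-n}$. The conditions on $\rho_n$ below involve only Step 1 and $\rho'_{n-1}$. We obtain $J_n$, $\rho_n'$ and the *level-$n$ functions* $f^n_{i\pm}$.

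Let $f$ be a function of level $n+1$, and write $B=B_{\lambda_{n+1}}$. By (4.24), $g=f\circ B^{-1}$ satisfies
$$-g''\ge m_{n+1}-C\lambda_{n+1}=m_n+\varepsilon_n.$$
If $\rho_{n+1}$ is small, then also $\|g-G_n\|_1<\rho_n'$. So Lemma 4.1 supplies $g_i$ and $X_{i\pm}$. With $F_i=g_i\circ B$ we have
$$f=\frac1{J_n}\sum_{i<J_n}F_i.\tag{4.25}$$

We claim that, if $\rho_n$ is small, $(F_i,f^n_{i+},f^n_{i-})$ is $\lambda_n$-regular, with $K=K_{n+1/2}$, $K_\pm=K_n$ and the maps $X_{i\pm}\circ B$. Property (a) is (4.5). Property (b) follows from (4.4), (4.6) and $B''<0$.

For (c), let $\rho_n\to0$. Then the maps tend to $B$, $Y_\pm$ tend to $G_n'\circ B$, and $F_i'$ tends to $(G_n'\circ B)B'=G_{n+1}'$. The convergence is uniform in $x$, $f$ and $i$. So (c) follows from (4.23). For the same reason $xF_i'>T$.

We also need a level $0$. Put $J_0=1$ and $f^0_{0\pm}(x)=T\log(x-p_0)+\Upsilon(T,p_0)$. For $f$ of level $1$, put $F_0=f$ and
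$$X_\pm=p_0+\exp\big((f-\Upsilon(T,p_0))/T\big).$$
Then (a) holds. If $\rho_1$ is small, $-f''\ge m_1>(f')^2/T$. Hence $X_\pm''<0$, and (b) follows from (4.4).

Now add one large constant to $G$ and to all the functions of levels $n\ge1$, together with their $F_i$. This does not affect the triples of those levels. As the constant grows, at level $0$ we get $Y_\pm\to0$ and $X_\pm Y_\pm\to T$. The quotient in (c) thus tends to $x-T/f'$, which lies in $(p_1,p_2)$ for small $\rho_1$. So the level-$0$ triples are $1$-regular, with $K=K_{1/2}$ and suitable $K_\pm\subset(p_0,\infty)$.

*Step 3. Dates and one-period markets.* Each level has finitely many triples. By Lemmas 4.2(i) and 4.3(i), we can choose $T/2>t_0>t_1>\cdots\downarrow0$ so small that the following hold.

- Lemma 4.3 applies to the first entry $F_i$ of each level-$n$ triple, with $h=t_n-t_{n+1}$, $\theta=T-t_{n+1}$ and the intervals $K_{n+1}\subset K_{n+1/2}\subset K_0$.
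- The triple stays regular when $F_i$ is replaced by $F_i^{h,\theta}$. For $n=0$ we also replace $T$ by $T-t_0$ in $f^0_{0\pm}$.
- $e_\delta(T-t_0)>p_2$ and $e_\delta(t_0)+e^{\delta t_0}p_2<a-3r$.

Let $V^0_{0\pm}$ be the function (4.16) with $\theta=T-t_0$ and $\beta=p_0$. Suppose inductively that $(T-t_n)$-values $V^n_{i\pm}$ represent $f^n_{i\pm}$ on the intervals $K_\pm$ of level $n$.

Fix $f=f^{n+1}_{j\varsigma}$, where $\varsigma\in\{+,-\}$, and fix $i<J_n$. Lemma 4.2(ii) gives a law of $(A_+,A_-,\beta)$, which we label by $(j,\varsigma,i)$, and a value that represents $F_i^{h,\theta}$ on $K_{n+1/2}$. We use the same small $q=q_n$ for all labels.

Lemma 4.3 then gives a $(T-t_{n+1})$-value $V^{n+1}_{j\varsigma,i}$ that represents $F_i$ on $K_{n+1}$. By (4.25), its average over $i$ represents $f$ on $K_{n+1}$. We call this average $V^{n+1}_{j\varsigma}$, which completes the induction.

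*Step 4. The model.* For $n\ge0$ take the following objects, all independent: an index $i_n$ uniform on $\{0,\dots,J_n-1\}$, a fair sign $\varsigma_n$, an event $R_n$ of probability $q_n$, and a uniform random variable. Use the last to generate $(A^n_+,A^n_-,\beta^n)$ with the level-$n$ law labeled $(i_{n+1},\varsigma_{n+1},i_n)$.

At time $t_n$ reveal $\varsigma_n$, $R_n$, the $n$th uniform variable and, if $n\ge1$, the index $i_{n-1}$. The label used at $t_n$ is thus known at $t_{n+1}$. The completed filtration is right-continuous and $\mathcal F_0$ is trivial, by the zero-one law.

Let $\tau$ be the earliest date $t_n$ at which $R_n$ occurs, and let $\beta=\beta^n$ for that $n$. If no $R_n$ occurs, put $\tau=t_0$ and $\beta=p_0$. By (4.17), $q_n\le\lambda_n$ for $n\ge1$, so $\tau>0$ by the Borel–Cantelli lemma. Set
$$\alpha=\alpha(T-\tau,\beta)\mathbf 1_{[\tau,T]}.$$
Then $0\le\alpha\le\delta+2/p_1$ and $\mathcal E=e_\delta(\tau)+e^{\delta\tau}\beta<a-3r$. In particular $\bar p<a$.

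Let $S_0=(2,2)$, and let $S$ move only at the dates $t_n\le\tau$, with
$$\Delta S_{t_n}=b_n\times\begin{cases}(1,0)&\text{on }R_n^c\cap\{\varsigma_n=+\},\\(0,1)&\text{on }R_n^c\cap\{\varsigma_n=-\},\\-(A^n_+,A^n_-)&\text{on }R_n.\end{cases}$$
Choose the constants $b_n>0$ so that $\sum_n\|\Delta S_{t_n}\|_\infty\le1$.

To construct a martingale measure, reweight the three cases at date $t_n$, given the past, to have probabilities $\hat q\,\mathbb EA_+$, $\hat q\,\mathbb EA_-$ and $\hat q$. These are computed for the current label, and they give $\Delta S_{t_n}$ conditional mean zero.

The corresponding one-step density $D_n$ takes finitely many positive values and has mean one given $\mathcal F_{t_{n+1}}$. By (4.17), $D_n\ge1-\lambda_n$ for $n\ge1$. Hence
$$\mathbb E|D_0\cdots D_n-D_0\cdots D_{n-1}|=\mathbb E|D_n-1|\le2\lambda_n.$$
The products converge in $L^1$ to a density $d\mathbb Q/d\mathbb P$ that is bounded away from zero.

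Under $\mathbb Q$, $S$ is a bounded martingale. Integrals against it that are bounded below are local martingales [1], so $\mathbb Q\in\mathcal M$. The lower bound on the density and (2.2) bound $\mathbb E[\int_0^T\tilde c_t\,dt]$ by a multiple of $x$. Therefore $u<\infty$.

*Step 5. Verification.* Let $n\ge1$. On $\{\tau>t_n\}$ only finitely many trading dates remain, and no information arrives between them. The recursion of Step 3 is exactly the dynamic programming recursion for this finite problem. So
$$V_n:=V^n_{i_n\varsigma_n,\,i_{n-1}},$$
evaluated at the current state, bounds the conditional expected utility on $(t_n,T]$ of every financeable plan. If the wealth-to-habit ratio lies in $K_n$, the maximizers of Lemmas 4.2 and 4.3 attain this bound with nonnegative wealth. By Step 2, $V_n(\cdot,1)\to G$ uniformly on $[a-r,b+r]$ and uniformly in the labels.

Fix $x\in(a-r,b+r)$ and $z=1$. For a financeable plan with finite expected utility,
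$$\mathbb E\Big[\int_{t_n}^T\log\tilde c_t\,dt\,\Big|\,\mathcal F_{t_n}\Big]\le V_n(W_{t_n},Z_{t_n})\quad\text{on }\{\tau>t_n\}.$$
By backward martingale convergence, the left side tends in $L^1$ to $\mathbb E[\int_0^T\log\tilde c_t\,dt]$. The right side tends almost surely to $G(x)$, by homogeneity and because $(W_{t_n},Z_{t_n})\to(x,1)$. Hence $u(x,1)\le G(x)$.

Conversely, $x-\mathcal E\ge2r$, so a small constant excess consumption can be financed without trading. Follow this plan up to $t_n$. Continue it on $\{\tau\le t_n\}$, and switch to the maximizers on $\{\tau>t_n\}$. On the latter event the state at $t_n$ is deterministic and tends to $(x,1)$. The expected utilities therefore converge to $G(x)$.

We have shown that $u(\cdot,1)=G$ near $[a,b]$. If $\underline p=\bar p$, then (2.2) would give $u(x,1)=T\log(x-\bar p)+u(1,0)$, and $p$ would be constant. So $\underline p<\bar p$ and Assumption 2.1 holds. Finally, (3.1) gives $\pi=p$ on $[a,b]$. ∎

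### 4.3. The proof of Theorem 3.2

(i) Take a strictly decreasing affine function $p^\circ$ on $[a,b]$ with values in $(0,\min\{a,e_\delta(T)\})$. Put
$$y_1(x)=\frac T{x-p^\circ(x)},\qquad y(x)=y_1(x)-\lambda\,\nu([a,x]),\qquad p(x)=x-\frac T{y(x)}.$$
For small $\lambda>0$ we have $0<y\le y_1$, and $p$ satisfies Theorem 3.1(i). Since $dy\le dy_1\le0$,
$$dp=dx+Ty^{-2}dy\le dx+Ty_1^{-2}dy_1=dp^\circ.$$
So (3.2) holds. Theorem 3.1 and (3.1) give a model with $u_x(\cdot,1)=y$ on $[a,b]$.

(ii) Let $(x_j)_{j\ge1}$ be dense in $(a,b)$. Choose positive $h_j\to0$ with $x_j+h_j\le b$ and $\omega(h_j)\le4^{-j}$. Apply (i) to $\nu=\sum_j2^{-j}\nu_j$, where $\nu_j$ is the uniform probability on $[x_j,x_j+h_j]$. Since $y_1$ is decreasing,
$$u_x(x_j,1)-u_x(x_j+h_j,1)\ge\lambda2^{-j}\ge\lambda2^j\omega(h_j).$$
Every subinterval of $[a,b]$ contains infinitely many of the intervals $[x_j,x_j+h_j]$. ∎

## References

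[1] Ansel, J.-P. and Stricker, C. (1994). Couverture des actifs contingents et prix maximum. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 303–315.

[2] Anthropelos, M., Kardaras, C. and Stefanakis, C. (2026). Log-optimality with small liability stream. arXiv:2601.14139.

[3] Benveniste, L. M. and Scheinkman, J. A. (1979). On the differentiability of the value function in dynamic models of economics. *Econometrica* **47** 727–732.

[4] Boldrin, M. and Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *J. Econom. Theory* **40** 26–39.

[5] Constantinides, G. M. (1990). Habit formation: A resolution of the equity premium puzzle. *J. Polit. Econ.* **98** 519–543.

[6] Detemple, J. B. and Zapatero, F. (1992). Optimal consumption-portfolio policies with habit formation. *Math. Finance* **2** 251–274.

[7] Hugonnier, J. and Kramkov, D. (2004). Optimal investment with random endowments in incomplete markets. *Ann. Appl. Probab.* **14** 845–864.

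[8] Hugonnier, J., Kramkov, D. and Schachermayer, W. (2005). On utility-based pricing of contingent claims in incomplete markets. *Math. Finance* **15** 203–212.

[9] Karatzas, I. and Žitković, G. (2003). Optimal consumption from investment and random endowment in incomplete semimartingale markets. *Ann. Probab.* **31** 1821–1858.

[10] Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* **9** 904–950.

[11] Kramkov, D. and Sîrbu, M. (2006). On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. *Ann. Appl. Probab.* **16** 1352–1384.

[12] Larsen, K., Soner, H. M. and Žitković, G. (2020). Conditional Davis pricing. *Finance Stoch.* **24** 565–599.

[13] Mostovyi, O. (2017). Optimal investment with intermediate consumption and random endowment. *Math. Finance* **27** 96–114.

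[14] Mitra, T. and Sorger, G. (1999). Rationalizing policy functions by dynamic optimization. *Econometrica* **67** 375–392.

[15] Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* **60** 383–396.

[16] Rincón-Zapatero, J. P. and Santos, M. S. (2012). Differentiability of the value function in continuous-time economic models. *J. Math. Anal. Appl.* **394** 305–323.

[17] Schroder, M. and Skiadas, C. (2002). An isomorphism between asset pricing models with and without linear habit formation. *Rev. Financ. Stud.* **15** 1189–1221.

[18] Siorpaes, P. (2016). Do arbitrage-free prices come from utility maximization? *Math. Finance* **26** 602–616.

[19] Yu, X. (2015). Utility maximization with addictive consumption habit formation in incomplete semimartingale markets. *Ann. Appl. Probab.* **25** 1383–1419.

[20] Yu, X. (2017). Optimal consumption under habit formation in markets with transaction costs and random endowments. *Ann. Appl. Probab.* **27** 960–1002.
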